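# When Does the Minkowski–Farkas Lemma Yield Lagrange Multipliers in Banach Spaces?

Claude

*Autonomous unpublished manuscript*

Theorem 5 of Hurwicz /8/ asserts the existence of a Lagrange multiplier for a differentiable program with a constraint $g(x)\in K$, where $K$ is a closed convex cone in a Banach space $Z$. Besides a constraint qualification, it assumes only that the Minkowski–Farkas Lemma holds for the differential of $g$. This assumption ignores the value of $g$ at the maximum, yet the multiplier must vanish on that value. As stated, the theorem fails for a circular cone in three dimensions (1.3). Later authors /7/, /10/ use closedness conditions that depend on the value.

We ask for which cones the theorem is right as it stands. In linear terms: when does the homogeneous Farkas lemma for an operator imply the duality theorem for every solvable linear program with that operator? The answers come from the geometry of polyhedral Banach spaces.

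- With finitely many unrestricted variables, the theorem holds exactly when $K$ has interior in its closed span and has polyhedral finite-dimensional sections (sec. 2).
- With $x$ confined to a half-space of an arbitrary Banach space, it holds exactly when $K$ is a closed subspace plus a finitely generated cone (sec. 3).
- With $x$ unrestricted in an arbitrary Banach space and $K$ normal, it holds exactly when $K$ is finitely generated or is given by finitely many inequalities near each non-zero point. An infinite-dimensional separable space contains an infinite-dimensional normal cone of this kind if and only if it is isomorphic to a polyhedral space (secs. 4 and 5).
- In reflexive spaces it holds for a further class of cones, with interior and with an extension property, where Hurwicz's assumption cannot be omitted (sec. 6).

For unrestricted $x$ in an arbitrary Banach space, we do not classify all non-normal cones.

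## 1. Terminology and notation.

**1.1** Spaces are real Banach spaces and operators are bounded. Cones are convex and contain $0$, and $K\subseteq Z$ is always closed. For a cone $C$ we write $y\le w$ if $w-y\in C$. The cone of continuous linear functionals non-negative on $C$ is $C^*$. The cone $C$ is *normal* if, for some constant $a$, $0\le y\le w$ implies $\|y\|\le a\|w\|$.

"Regularly convex" means convex and weak\* closed. For $T:X\to Z$, the weak\* closure of $T^*K^*$ is $(T^{-1}K)^*$. The two sets therefore agree if and only if $T^*K^*$ is regularly convex; this is the Lemma of /8/. For finitely many linear inequalities on any vector space, the classical Farkas lemma needs no such condition.

We say that $C$ *extends from* a subspace $M$ if each continuous linear functional on $M$ that is non-negative on $C\cap M$ is the restriction of a member of $C^*$.

**1.2** Let $\bar x$ maximize the real function $f(x)$ subject to $x\in X^+$ and $g(x)\in K$. Here $X^+$ is a cone in the activity space $X$, and $f,g$ are Fréchet differentiable. Put $z=g(\bar x)$, $T=dg(\bar x)$ and $G^*=T^*K^*$.

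The constraint qualification concerns increments $x'\ne0$ with $\bar x+x'\in X^+$ and $z+Tx'\in K$. Each must be a positive multiple of the initial velocity of a differentiable arc of feasible points starting at $\bar x$. (Feasibility of the arc is tacit in /8/.) For affine $g$, segments will do.

By **the rule** we mean the assertion of Theorem 5 of /8/: if the qualification holds and $G^*$ is regularly convex, then some $z^*\in K^*$ satisfies
$$z^*(z)=0,\qquad df(\bar x)+T^*z^*\le0\ \text{ on }X^+,\ \text{with equality at }\bar x .$$
The rule holds *at* $z$ if this is true of all programs with $g(\bar x)=z$. It holds *for* $K$ if it holds at every $z\in K$. Except in sec. 3, we take $X^+=X$.

**1.3** For $w\in C$ put
$$C_w=C+\mathbb Rw,\qquad I_w=C_w\cap(-C_w).$$
Thus $C_w$ is the cone of feasible directions at $w$, and $I_w$ is the union of the order intervals $n[-w,w]$. For $z\in K$ put
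$$N_z=(K_z)^*=\{z^*\in K^*:z^*(z)=0\}.$$

For a given $X$, the rule holds at $z$ if and only if
$$(T^{-1}K_z)^*=T^*N_z\tag{1}$$
for every $T:X\to Z$ with $T^*K^*$ regularly convex. Indeed, the increments in 1.2 generate $T^{-1}K_z$, so maximality and the qualification put $-df(\bar x)$ in the left side of (1). Conversely, for $x^*$ in the left side, apply the rule to $f=-x^*$, $g(x)=z+Tx$, $\bar x=0$. In particular, the rule always holds at $z=0$.

It can fail elsewhere. Take $K=\{(t,u,v):\sqrt{u^2+v^2}\le t\}$, $X=\mathbb R$, $f(x)=x$ and $g(x)=(1,1,x)$. Only $0$ is feasible and $G^*=\mathbb R$, but $T^*N_z=\{0\}$.

**1.4** Call $C$ *radially closed* if $C_w$ is closed for every $w\in C$, including $w=0$. For $w,k\in C$, real $\lambda$, and $x\in T^{-1}C$, we have
$$(C_w)_{k+\lambda w}=C_{w+k},\qquad (T^{-1}C)_x=T^{-1}(C_{Tx}).\tag{2}$$
So radial closedness passes from $C$ to $C_w$ and to $T^{-1}C$. Baire's theorem gives:
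$$\text{if $C$ and $C_w$ are closed, then $[-w,w]$ is a neighborhood of $0$ in $I_w$.}\tag{3}$$

A closed convex set is *locally finite* at one of its points if, near that point, it coincides with an intersection of finitely many closed half-spaces.

The cone $K$ is locally finite at $z$ if and only if $K_z$ is such an intersection. Necessity is clear. For sufficiency, write $K_z=I_z+\operatorname{cone}(d_1,\dots,d_m)$ with $d_i\in K$. By Carathéodory's theorem in $Z/I_z$, each $x\in K_z$ is $y+\sum\lambda_id_i$ with $y\in I_z$, $\lambda_i\ge0$ and $\|y\|\le\text{const}\cdot\|x\|$. By (3), $z+x\in K$ for small $x\in K_z$.

**1.5** A Banach space is *polyhedral* if all finite-dimensional sections of its unit ball are polytopes (Klee /9/). Besides textbook theorems we use the following.

(A) *Krein's extension theorem.* If a subspace $M$ contains an interior point of a cone $C$, every linear functional on $M$ that is non-negative on $C\cap M$ extends to a member of $C^*$.

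(B) *Lindenstrauss /11/.* No infinite-dimensional conjugate space is polyhedral in a conjugate norm.

(C) *Fonf /5/.* An infinite-dimensional polyhedral space contains an isomorphic copy of $c_0$. A separable polyhedral space admits norm-one functionals $\xi_n$ with $\|x\|=\max_n|\xi_n(x)|$ for all $x$.

(D) *Rosenthal /14/.* Let $(a_{nm})$ be an infinite non-negative matrix with bounded row sums, and let $\varepsilon>0$. There is an infinite set $J$ with $\sum_{m\in J,\,m\ne n}a_{nm}<\varepsilon$ for all $n\in J$.

## 2. Finitely many activities: polyhedral sections.

**2.1 Theorem 1.** *For a closed cone $K$ the following are equivalent.*

*(a) The rule holds for $K$ when $X=\mathbb R$.*

*(b) The rule holds for $K$ whenever $X$ is finite-dimensional.*

*(c) $T^*K^*$ is regularly convex for every operator $T$ with finite-dimensional domain.*

*(d) $K$ is radially closed.*

*(e) $E=K-K$ is closed, $K$ has interior relative to $E$, and $K\cap M$ is finitely generated for each finite-dimensional subspace $M$.*

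*Proof.* By 1.1, (c) says that $K$ extends from every finite-dimensional subspace.

(d) implies (e). Suppose that no $I_w$ contains $K$. Choose $w_n\in K$ with $\|w_n\|\le2^{-n}$ and $w_{n+1}\notin I_{s_n}$, where $s_n=w_1+\dots+w_n$. Let $s=\lim s_n$. Then $s-s_n$ lies in $I_s$ and tends to $0$. By (3), $s-s_n\le s/2$ for large $n$. Hence $0\le w_{n+1}\le s\le2s_n$, a contradiction. So $E=I_e$ for some $e\in K$. Thus $E$ is closed, and $e$ is interior to $K$ in $E$ by (3).

The sections $K\cap M$ are radially closed. We show by induction on dimension that a finite-dimensional radially closed cone $D$ is finitely generated. If $D$ contains a line, factor it out. Otherwise let $0\ne w\in D$. The cone $D_w$ contains a line, so $D_w=\mathbb Rw+\operatorname{cone}(d_1,\dots,d_m)$ with $d_i\in D$.

The polyhedral cone $D'=\operatorname{cone}(w,d_1,\dots,d_m)$ coincides near $w$ with $D'_w=D_w$. Since $D'\subseteq D\subseteq D_w$, so does $D$. Some neighborhood of $w$ therefore meets no extreme ray of $D$, except possibly the ray through $w$. By compactness of the unit sphere, $D$ has finitely many extreme rays, and they generate it.

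(e) implies (c). Let $u$ be a functional on a finite-dimensional $M$, non-negative on $K\cap M$. Let $e$ be a relative interior point of $K$, and put $M'=M+\mathbb Re$. The classical Farkas lemma extends $u$ to $M'$, non-negatively on $K\cap M'$. By (A), its restriction to $M'\cap E$ extends to $E$, non-negatively on $K$. The two extensions define a continuous functional on $E+M'$. Extend this to $Z$ by Hahn–Banach.

(c) implies (d). Suppose $d\in\overline{K_w}\setminus K_w$. On the span of $w$ and $d$, define $u(w)=0$ and $u(d)=-1$. No point of $K$ in this span has a positive coefficient of $d$. So $u$ extends to a member of $N_w$, which must be non-negative at $d$. This is a contradiction.

(d) implies (b). The cone $K_z$ is radially closed, so it satisfies (c). This gives (1).

Clearly (b) implies (a). Finally, (a) implies (d). If $d\in\overline{K_z}\setminus K_z$, then $0$ maximizes $f(x)=x$ subject to $z+xd\in K$. Every cone in $\mathbb R$ is closed, so $G^*$ is regularly convex. But $1+z^*(d)\ge1$ for all $z^*\in N_z$. ∎

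**2.2** For finite-dimensional $Z$, the equivalence of (c), (d) and (e) goes back to Mirkil /12/ and Klee /9/. Related conditions on unit balls are compared in /4/. What we need in addition is that the relative interior comes for free, even without separability. Condition (c) also determines the scope of the remark in /8/ that regular convexity is automatic in finite dimensions.

## 3. Activities restricted in sign: finitely many generators.

**3.1 Theorem 2.** *For a closed cone $K$ the following are equivalent.*

*(a) The rule holds for $K$, for every $X$ and every closed half-space $X^+$.*

*(b) The rule holds for $K$, for every $X$ and every cone $X^+$ given by finitely many continuous linear inequalities.*

*(c) $K$ is the sum of a closed subspace and a finitely generated cone.*

The cones in (c) are the generalized polyhedral cones of /2/, sec. 2.5.7, and their good behavior is essentially known. The content of the theorem is the converse, which rests on the next lemma.

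**3.2 Lemma 1.** *If $C\subseteq Z$ and $C^*\subseteq Z^*$ are both radially closed in norm, then $C$ is the sum of a closed subspace and a finitely generated cone.*

*Proof.* By Theorem 1, $E=C-C$ is closed. Both hypotheses survive the passage to $E/(C\cap-C)$, since on each side we only factor out a closed subspace contained in the cone and restrict to one containing it. So assume that $C$ is pointed and has interior in $Z$.

By Theorem 1, $\Gamma=C^*-C^*$ is norm closed. It is the union of the weak\* compact sets $n(B-B)$, where $B$ is the part of $C^*$ in the unit ball. By Baire's theorem, one of these sets contains the unit ball of $\Gamma$, which is therefore weak\* compact. By the Krein–Šmulian theorem, $\Gamma$ is weak\* closed. It separates points because $C$ is closed and pointed. Hence $\Gamma=Z^*$, and Theorem 1 gives a norm interior point $\psi$ of $C^*$.

The order interval $[-\psi,\psi]$ is a weak\* closed, symmetric, convex neighborhood of $0$. It is bounded because $C$ has interior. So it is the ball conjugate to an equivalent norm on $Z$. Its finite-dimensional sections are polytopes, by Theorem 1 applied to $C^*$. By (B), $Z$ is finite-dimensional, and then $C$ is finitely generated. ∎

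**3.3 Proof of Theorem 2.** Assume (a). The last example in the proof of Theorem 1 also works with $X^+=[0,\infty)$, so $K$ is radially closed.

Let $0\ne\psi\in K^*$. Take $X=Z$, $g(x)=x$, $X^+=\{\psi\le0\}$ and $\bar x=0$. Here $G^*=K^*$ is regularly convex. Applying the rule to $f=-x^*$ for each $x^*\in(K\cap X^+)^*$ gives
$$(K\cap X^+)^*=K^*+\mathbb R\psi .$$
So $K^*$ is radially closed, and Lemma 1 gives (c).

Assume (c). Then $E=K-K$ is closed, and $K=\{y\in E:\psi_j(y)\ge0\}$ for finitely many $\psi_j\in Z^*$. Thus
$$G^*=P+\operatorname{cone}(T^*\psi_j),\qquad P=T^*(E^\perp).$$
If $G^*$ is regularly convex, its largest subspace is closed and contains $P$ with finite codimension. An operator range of finite codimension in a Banach space is closed, so $P$ is closed. The closed range theorem, applied to $X\to Z/E$, gives $P=(T^{-1}E)^\perp$.

Let $X^+=\{\xi_i\ge0\}$. The increments in 1.2 generate the cone cut out of $T^{-1}E$ by the active inequalities. By the classical Farkas lemma,
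$$-df(\bar x)=\sum\lambda_jT^*\psi_j+\sum\mu_i\xi_i\quad\text{on }T^{-1}E,$$
with non-negative coefficients and only active indices. The two sides differ on $X$ by $T^*\eta$ for some $\eta\in E^\perp$. Then $\eta+\sum\lambda_j\psi_j$ is a multiplier. This proves (b), which contains (a). ∎

## 4. Unrestricted activities: the rule at a single point.

**4.1** A closed subspace $L$ *avoids* $K$ if, for some $c>0$, $\operatorname{dist}(x,K)\ge c\|x\|$ on $L$. We shall use the condition

(S) *The closed span of $K$ contains an infinite-dimensional subspace that avoids $K$.*

An infinite-dimensional cone with a bounded base satisfies (S): use the kernel of a functional $\varphi$ with $\varphi(k)\ge\|k\|$ on $K$. Lemma 4 gives other examples.

**Theorem 3.** *Let $K$ be pointed and $0\ne z\in K$.*

*(i) If the rule holds at $z$ for all finite-dimensional $X$, then $K_z$ is radially closed, $E=K-K$ is closed, and $K$ has interior relative to $E$.*

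*(ii) Under (S), the rule holds at $z$ for all $X$ if and only if $K$ is locally finite at $z$. In that case (1) holds for every $T$.*

Thus, for such cones and away from the vertex, regular convexity of $G^*$ is either unnecessary or insufficient.

**4.2** We first note that
$$\operatorname{dist}(Tx,K)\ge c\|x\|\ \text{ for all }x\quad\text{implies}\quad T^*K^*=X^* .\tag{4}$$
Indeed, let $\|x^*\|\le c$. The functional $Tx\mapsto-x^*(x)$ is dominated by the sublinear function $\operatorname{dist}(\cdot,K)$. The negative of a dominated extension lies in $K^*$, and $T^*$ maps it to $x^*$.

**Lemma 2.** *Let $K$ be pointed, and let the rule hold at $z\ne0$ for all $X$. Let $L$ avoid $K$, and let $F$ be a finite-dimensional subspace containing $z$. Then $L$ has a closed subspace $L'$ of finite codimension such that $K_z$ extends from every closed subspace $M$ with $z\in M\subseteq L'+F$. If $L=\{0\}$, only finite-dimensional $X$ are needed.*

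*Proof.* Since $K^*$ separates points, there are $\psi_1,\dots,\psi_m\in K^*$ whose restrictions form a basis of $F^*$. Put $\varphi=\sum\psi_i$ and $L'=L\cap\bigcap\ker\psi_i$. Then $\varphi(z)>0$.

Let $x=l+v$ with $l\in L'$, $v\in F$ and $\varphi(x)=0$. Put $\delta=\operatorname{dist}(x,K)$. The numbers $\psi_i(v)=\psi_i(x)$ are at least $-\|\psi_i\|\delta$, and their sum is zero. Hence $\|v\|\le a\delta$ for a constant $a$. Also
$$c\|l\|\le\operatorname{dist}(l,K)\le\delta+\|v\| .$$
So $(L'+F)\cap\ker\varphi$ avoids $K$.

By (4), equation (1) holds for the inclusion of $X=M\cap\ker\varphi$ in $Z$. A continuous functional on $M$ that is non-negative on $K_z\cap M$ therefore agrees on $X$ with a member of $N_z$. Both vanish at $z$, and $M=X+\mathbb Rz$. ∎

**Lemma 3.** *Let $j:L\to V$ be the inclusion of an infinite-dimensional closed subspace, and let $\Gamma$ be an infinite-dimensional subspace of $V^*$. There are compact operators $S:L\to V$ of arbitrarily small norm for which $(j+S)^*\Gamma$ is infinite-dimensional.*

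*Proof.* If $j^*\Gamma$ is infinite-dimensional, take $S=0$. Otherwise $\Gamma\cap L^\perp$ is infinite-dimensional. Choose inductively $\gamma_n\in\Gamma\cap L^\perp$ and $v_n\in V$ with $\gamma_m(v_n)=\delta_{mn}$. Take independent $\xi_n\in L^*$, and put $Sx=\sum\varepsilon_n\xi_n(x)v_n$ with sufficiently small $\varepsilon_n>0$. Then $(j+S)^*\gamma_n=\varepsilon_n\xi_n$. ∎

**4.3 Proof of Theorem 3.** (i) By Lemma 2 with $L=\{0\}$, the cone $K_z$ extends from every finite-dimensional subspace containing $z$. Repeat the argument for "(c) implies (d)" in Theorem 1 with the cone $K_z$, adjoining $z$ to the span and setting $u(z)=0$. That argument does not use closedness of the cone, and it shows that $K_z$ is radially closed.

By Theorem 1, its span $E$ is closed, and it has a relative interior point $k+\lambda z$ with $k\in K$. By (2), $K_e=E$ for $e=z+k$. By (3), $e$ is interior to $K$ in $E$.

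(ii) If $K$ is locally finite at $z$, then (1) is the classical Farkas lemma. Conversely, let the rule hold at $z$ for all $X$. Take $E$ and $e$ from (i), and $L\subseteq E$ from (S). Small perturbations of the inclusion of $L$ still satisfy the hypothesis of (4).

*Step 1: the restrictions of $N_z$ to $E$ span a finite-dimensional space.* Suppose not. By Lemma 3 with $V=E$, we may replace $L$ by a perturbed subspace of $E$ on which the restrictions of $N_z$ span an infinite-dimensional space. Apply Lemma 2 with $F=\operatorname{span}(z,e)$, and put
$$W=L'+F,\qquad D=K_z\cap W .$$
The cone $D$ is radially closed and has interior in $W$.

Let $\psi\in D^*\subseteq W^*$. Then $\psi(z)=0$, so $K_z$ extends from $\ker\psi$. It follows that
$$D^*+\mathbb R\psi=(D\cap\ker\psi)^* ,$$
which is closed. By Lemma 1, $D$ is a closed subspace plus a finitely generated cone. Since $D$ spans $W$, this subspace has finite codimension in $W$. Every member of $N_z$ vanishes on it. So the restrictions of $N_z$ to $L'$, and hence to $L$, span a finite-dimensional space. This is a contradiction.

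Since $K_z$ is closed, Step 1 shows that $I_z$ has finite codimension in $E$. By Theorem 1, $K_z$ is then cut out of $E$ by finitely many inequalities. So $N_z$ is $E^\perp$ plus a finitely generated cone.

*Step 2: $E$ has finite codimension.* Suppose not. Apply Lemma 3 with $V=Z$ and $\Gamma=E^\perp$, and put $T=j+S$. By (4) and (1), $T^*N_z$ is closed. It is the infinite-dimensional subspace $S^*(E^\perp)$ plus a finitely generated cone. Since $S^*$ is compact, $T^*N_z$ lies in a countable union of norm compact sets. By Baire's theorem it cannot contain the closure of $S^*(E^\perp)$, a contradiction.

Thus $K_z$ is an intersection of finitely many closed half-spaces of $Z$, and 1.4 applies. ∎

## 5. Unrestricted activities: normal cones.

**5.1 Theorem 4.** *Let $K$ be a normal closed cone. The rule holds for $K$ and all $X$ if and only if $K$ is finitely generated or is locally finite at each of its non-zero points.*

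**Lemma 4.** *A normal closed cone whose closed span contains a copy of $c_0$ satisfies (S).*

*Proof.* Suppose $x=k+u$ and $-x=k'+u'$ with $k,k'\in K$. Then $0\le k\le-u-u'$. So normality gives
$$\|x\|\le\text{const}\cdot\big(\operatorname{dist}(x,K)+\operatorname{dist}(-x,K)\big).$$
Let $(x_n)$ be a sequence in the closed span equivalent to the unit basis of $c_0$. After changes of sign, $\operatorname{dist}(x_n,K)>\delta>0$ for all $n$. By separation there are norm-one $z_n^*\in K^*$ with $z_n^*(x_n)\le-\delta$.

The sums $\sum_m|z_n^*(x_m)|$ are bounded. By (D), we may pass to a subsequence with $\sum_{m\ne n}|z_n^*(x_m)|\le\delta/2$. Let $L$ be the closed span of the vectors $x_{2k}-x_{2k-1}$. For $x=\sum b_mx_m\in L$, some $n$ has $b_n=\max_m|b_m|$. Then
$$\operatorname{dist}(x,K)\ge-z_n^*(x)\ge\delta b_n/2 .$$
So $L$ avoids $K$. ∎

*Proof of Theorem 4.* For finitely generated $K$, use Theorem 2. If $K$ is locally finite at its non-zero points, use the classical Farkas lemma there and 1.3 at the vertex.

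Conversely, let the rule hold. Then $K$ satisfies (e) of Theorem 1. If $E$ is finite-dimensional, $K$ is finitely generated. Otherwise let $e$ be a relative interior point. By normality, $[-e,e]$ is the unit ball of an equivalent norm on $E$, and by (e) this norm is polyhedral. By (C), $E$ contains $c_0$. Lemma 4 gives (S), and Theorem 3 finishes the proof. ∎

**5.2 Corollary.** *For an infinite-dimensional Banach space $Z$ the following are equivalent.*

*(a) $Z$ contains an infinite-dimensional normal closed cone for which the rule holds for all $X$.*

*(b) $Z$ has an equivalent norm whose ball is locally finite at every point.*

*If $Z$ is separable, they are also equivalent to:*

*(c) $Z$ is isomorphic to a polyhedral space.*

*Proof.* Assume (a). Local finiteness at a relative interior point $e$ shows that $E$ has finite codimension. Take a closed hyperplane $V$ of $E$ with $e\notin V$. Then $[-e,e]\cap V$ is the ball of an equivalent norm on $V$. It is locally finite everywhere, because $e\pm x\ne0$ for $x\in V$. Its product with a cube in a complement of $V$ gives (b).

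Assume (b), and write $Z=\mathbb Re\oplus V$ with $V$ a closed hyperplane. In the new norm, $\{te+x:x\in V,\ \|x\|\le t\}$ is a normal cone, locally finite away from $0$. This gives (a).

By compactness, (b) implies (c). For the converse we use Fonf's renorming device. Take $\xi_n$ as in (C), and put $\|x\|'=\sup_n(1+1/n)|\xi_n(x)|$. For $x\ne0$ we have $\|x\|'>\|x\|$, so only finitely many $n$ matter near $x$. This gives (b). ∎

**5.3** Norms as in (b) are studied in /6/ as polyhedral norms with property $(\Delta)$. The sufficiency of local finiteness is familiar from semi-infinite programming /1/. We know of no earlier proof of its necessity for a multiplier rule.

By the Corollary, $c_0$ contains cones as in (a). By (C), no reflexive space does, and neither does $L^1[0,1]$ or $C[0,1]$.

Theorem 3 also settles the usual positive cones point by point. In an infinite-dimensional $L^p$, $1\le p<\infty$, the positive cone has no interior, so the rule fails at every $z\ne0$.

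In $C(\Omega)$, with $\Omega$ infinite, compact and Hausdorff, the rule holds at $z\ne0$ for all $X$ exactly when the zeros of $z$ are finitely many isolated points. Indeed, Lemma 4 gives (S). Local finiteness makes $N_z$ finite-dimensional, so the zeros are finite in number. It also puts $-\sqrt z$ in $K_z$, so $z$ is bounded away from $0$ off its zeros. The converse is immediate.

**5.4** A single added scalar constraint can destroy the rule. It holds for
$$Q=\{(t,x)\in\mathbb R\times c_0:\|x\|\le t\},$$
but fails for $Q\times\mathbb R_+$. To see the failure, put $a(x)=\sum_{n\ge1}2^{-n}x_n$ on $X=c_0$, and take
$$f(x)=x_1,\qquad g(x)=\big((a(x),x),\ 1-a(x)\big).$$
Only $0$ is feasible, and $G^*$ is all of $\ell^1$. But $T^*N_z=\{sa+y:\|y\|_1\le s\}$. Its members have non-negative coordinate sum, so $-df(0)$ is not among them. By Theorem 1, no program with finitely many activities detects this failure.

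## 6. Unrestricted activities: reflexivity without normality.

**6.1 Theorem 5.** *Let $Z$ be reflexive. Let $K$ be radially closed, with interior, and suppose that $K$ extends from $I_w$ for every $w\in K$. For any Banach space $X$ and any $T:X\to Z$, the following are equivalent.*

*(a) $T^*K^*$ is regularly convex.*

*(b) The span of $T^{-1}K$ has finite codimension.*

*(c) Equation (1) holds at every $z\in K$.*

*In particular, the rule holds for $K$ and all $X$.*

The extension hypothesis is a Banach space form of what Pataki /13/ calls a nice cone. The splitting of the multiplier in the proof follows the idea of facial reduction /3/, /13/.

*Proof.* (a) implies (b). By (2) and Theorem 1, the span $X_0$ of $T^{-1}K$ is closed, and $T^{-1}K$ has an interior point $x_0$ relative to it. Put $w=Tx_0$. By (2),
$$X_0=T^{-1}K_w=T^{-1}I_w .$$
By (a), each member of $X_0^\perp$ is $T^*z^*$ with $z^*\in K^*$, and necessarily $z^*(w)=0$. Hence $X_0^\perp=T^*N_w$. By Baire's theorem, the image under $T^*$ of the part of $N_w$ in the unit ball contains a ball of $X_0^\perp$ about $0$, of some radius $c>0$.

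Let $e$ be interior to $K$, and put $q(y)=\inf\{\lambda>0:\lambda e\pm y\in K_w\}$. This is a continuous seminorm that vanishes on $I_w$. Also $|z^*(y)|\le z^*(e)q(y)$ for $z^*\in N_w$. For a constant $a$ we therefore have
$$c\operatorname{dist}(x,X_0)\le\|e\|\,q(Tx)\le a\operatorname{dist}(Tx,I_w)\le a\|T\|\operatorname{dist}(x,X_0).$$
So $X/X_0$ embeds in $Z/I_w$ and is reflexive. Moreover $q\circ T$ is an equivalent norm on it, and this norm is polyhedral by Theorem 1 applied to $K_w$. By (B), $X/X_0$ is finite-dimensional.

(b) implies (c). Fix $z\in K$. The span $X_1$ of $T^{-1}K_z$ is closed and has finite codimension. Let $x_1$ be interior to $T^{-1}K_z$ in $X_1$. Write $Tx_1=k+\lambda z$ with $k\in K$, and put $v=z+k$. By (2),
$$X_1=T^{-1}K_v=T^{-1}I_v .$$
By (3), applied to $K_z$, the point $Tx_1$ is interior to $K_z\cap I_v$ in $I_v$.

Let $x^*\in(T^{-1}K_z)^*$. It vanishes on $\ker T$. By (A), its restriction to $X_1$ is $u\circ T$ for a continuous functional $u$ on $I_v$ that is non-negative on $K_z\cap I_v$. This last cone contains $\pm z$, so $u(z)=0$. By the extension hypothesis, $u$ extends to some $z_1^*\in N_z$.

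The remainder $x^*-T^*z_1^*$ lies in the finite-dimensional space $X_1^\perp$. By 1.1, the convex set $T^*N_v$ is dense in that space, and so equals it. Thus the remainder is $T^*z_2^*$ with $z_2^*\in N_v\subseteq N_z$. This proves (1).

Finally, (c) at $z=0$ is (a). ∎

**6.2** Such cones exist in Hilbert space. Let
$$H=\{(t,x)\in\mathbb R\times\ell^2:|x_n|\le nt\text{ for all }n\},\qquad H^*=\{(s,y):\textstyle\sum n|y_n|\le s\}.$$
The cone $H$ is pointed, has interior, and is locally finite away from $0$. So it is radially closed.

For $w\ne0$, the space $I_w$ is given by finitely many equations $x_n=\sigma_nnt$ with $\sigma_n=\pm1$. Replacing those coordinates by $\sigma_nnt$ is a projection onto $I_w$ that maps $H$ into itself. Hence $H$ extends from $I_w$. The hypotheses of Theorem 5 pass to products, so the rule holds for $K=H\times\mathbb R_+$, in contrast with 5.4.

At $z=(0,1)$ this cone is not locally finite. Regular convexity cannot be omitted there: for $X=\ell^2$ and $Tx=((0,x),0)$, the left side of (1) is $\ell^2$, while the right side is $\{y:\sum n|y_n|<\infty\}$. The example also shows that (S) cannot be dropped from Theorem 3, nor normality from Theorem 4.

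**6.3** The extension hypothesis cannot be dropped from Theorem 5. Let
$$H'=\{(s,t,x)\in\mathbb R^2\times\ell^2:s\ge0,\ |x_n|\le nt+n^2s\text{ for all }n\}.$$
This cone also has interior and is locally finite away from $0$. So $K=H'\times H$ is radially closed, with interior.

Put $T(t,x)=((0,t,x),(t,x))$ and $z=(0,(1,0))$. Then $T^*K^*=H^*$ is regularly convex, and $T^{-1}K_z=H$. The functional $(1,y)$ with $y_n=6/(\pi^2n^3)$ lies in $H^*$. If (1) held, some $(\sigma,1,y)$ would be non-negative on $H'$. Evaluate it at $s=1$, $t=-1$, with $x_n=-n(n-1)$ for $n\le m$ and $x_n=0$ otherwise. This gives
$$\sigma\ge1+\sum_{n\le m}n(n-1)y_n\qquad\text{for all }m,$$
which is impossible because the series diverges.
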